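\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{center}
\Large\bf Optimal Investment before a Deadline in a Dual Risk Model
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A company in the dual risk model raises the arrival rate of its profits to $\lambda+\delta c^{\gamma}$, $0<\gamma<1$, by spending at rate $c$ on research and development. It may also hold a market index. A constant strategy is known to minimize the probability of ultimate ruin. Assuming that this minimum is less than one, we minimize the probability of ruin before a large deadline $T$, from initial wealth $vT$. We find its exponential rate $I(v)$. In the range of $v$ where the deadline matters, the best constant strategy gives the order $T^{-1/2}e^{-TI(v)}$. Outside a discrete set of $v$ in this range, the true order is $T^{-\alpha}e^{-TI(v)}$, with an explicit $\alpha>1/2$ that depends on $v$. The spending that attains $I(v)$ can drop abruptly as $v$ grows. At a nondegenerate drop between two levels, the power of $T$ is three times the larger of the two adjacent values of $\alpha$. At a critical point the correction is a stretched exponential. For exponentially distributed profits these three cases are exhaustive, and we determine when each occurs.
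\end{abstract}

\section{Introduction}

In the dual risk model, a company pays its costs steadily and earns through occasional successes. Its wealth evolves as
\begin{equation}
dX_t=-\rho\,dt+dJ_t,\qquad X_0=x>0,
\end{equation}
where $J$ is a compound Poisson process with intensity $\lambda$ and positive jumps; see e.g.\ \cite{AGS}. Fahim and Zhu \cite{FZ} let the company spend at rate $C_t$ on research and development (R\&D), which raises the intensity to $\lambda+\delta C_t^\gamma$, and hold an amount $A_t$ in a market index. For $0<\gamma<1$ they showed that a constant strategy minimizes the probability of ultimate ruin, and that the minimum is $e^{-\beta x}$.

The introduction of \cite{FZ} observes that real companies cut R\&D for short-term gain. A criterion with an infinite horizon has no short term. We therefore ask what a company should do if it only has to survive until a date $T$, such as its next funding round. In the dual model, a company with $x>\rho T$ is safe if it invests nothing. So as $v=x/T$ grows from $0$ past $\rho$, the company has to pass from the strategy of \cite{FZ} to no investment at all. How does this happen, and is a constant strategy still nearly optimal? The random time change of \cite{FZ} cannot answer this, because it does not preserve the deadline.

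We assume throughout that $0<\gamma<1$ and $\beta>0$. Let $V(x,T)$ be the minimal probability of ruin by time $T$. Let $\psi$ be the minimum of the Laplace exponents of all constant strategies, and put $I(v)=\max_{\theta\ge\beta}\{\theta v-\psi(\theta)\}$. There is a threshold $v_*\in(0,\rho]$ below which the deadline is irrelevant, in the sense that $V(vT,T)\sim e^{-\beta vT}$. For $v_*<v<\rho$, the best constant strategy has ruin probability of order $T^{-1/2}e^{-TI(v)}$. Our main results show how much feedback improves on this:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Maximizers of $\theta v-\psi(\theta)$ & $-\log V(vT,T)-TI(v)$ & Result\\
\hline
one, $\theta_0$, nondegenerate & $\alpha(\theta_0)\log T+O(1)$ & Theorem~\ref{thm:regular}\\
two, $\theta_\pm$, both nondegenerate & $\sim3\max\{\alpha(\theta_-),\alpha(\theta_+)\}\log T$ & Theorem~\ref{thm:jump}\\
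one, with contact of order $2k\ge4$ & $\asymp T^{(k-1)/(2k-1)}$ & Theorem~\ref{thm:critical}\\
\hline
\end{tabular}
\end{center}
Here $\alpha>1/2$ is given in \eqref{eq:alpha}, and $\asymp$ means that the ratio stays between two positive constants for large $T$. The first line holds outside a discrete subset of $(v_*,\rho)$. The other two are possible because R\&D can destroy the strong convexity of $\psi$. In the second line, the R\&D rate that attains $I(v)$ jumps down at $v$. For exponential profits the table covers all of $(v_*,\rho)$, and its last two lines require $\gamma>1/2$. For other profit distributions further configurations of maximizers may occur. For these, and for $v=v_*$, we do not determine the correction to the exponential rate.

For uncontrolled risk processes, the finite-time asymptotics with prefactor $T^{-1/2}$ are due to Arfwedson \cite{Arf} and H\"oglund \cite{Hog}, and to Palmowski and Pistorius \cite{PP} for L\'evy processes. They are the first-passage form of the theorem of Bahadur and Rao \cite{BR}. For an insurer with small claims who invests optimally over an infinite horizon, Gaier et al.\ \cite{GGS} and Hipp and Schmidli \cite{HS} obtained Cram\'er--Lundberg estimates, in which feedback gains only a constant factor. Browne \cite{Browne} solved goal problems with a deadline in a complete Brownian market. To our knowledge, the order of the minimal finite-time ruin probability has not been determined for a controlled compound Poisson model.

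Several ideas come from other fields. The logarithmic transformation is standard in stochastic control \cite{FS}, and the formula for $I$ is of Hopf type \cite{Hopf}. Armstrong and Zeitouni \cite{AZ} used barriers to obtain nonclassical powers for controlled martingales in the diffusive range. Our strategy in the first line of the table is a re-solving rule. In revenue management, Jasin \cite{Jasin} and Wang and Wang \cite{WW} studied such rules, and \cite{WW} proved that they lose $O(1)$ against the optimum, which in turn lies order $\log T$ below the fluid bound. Theorem~\ref{thm:regular} is a counterpart for a rare event, with the exact coefficient of $\log T$. Logarithmic shifts of degenerate shocks in Burgers type equations were studied by Henkin et al.\ \cite{HST}, and the factor $3$ in the second line has the same origin as in Bramson's correction \cite{Bramson}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:min} finds the exponential rate and treats constant strategies. Section~\ref{sec:feedback} proves the three main theorems. Section~\ref{sec:example} is devoted to exponential profits.

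\section{A Dual Risk Model with a Deadline}\label{sec:model}

Fix $\rho,\lambda,\delta,\sigma>0$, $\mu\ge0$ and $0<\gamma<1$, and let $F(c)=\lambda+\delta c^\gamma$. A generic profit $Y>0$ has density $p$ and finite mean. On a filtered probability space, let $W$ be a Brownian motion and $\mathcal N$ a Poisson random measure on $(0,\infty)^3$ with intensity $dt\,dz\,p(y)dy$. A strategy $(C,A)$ is admissible if $C\ge0$ is bounded and predictable, and $A$ is progressively measurable with $\E\int_0^TA_t^2dt<\infty$. The process $J^C$ jumps by $y$ at each atom $(t,z,y)$ of $\mathcal N$ with $z\le F(C_t)$. The wealth is
\begin{equation}
dX_t=-(\rho+C_t)dt+dJ^C_t+A_t(\mu\,dt+\sigma\,dW_t),\qquad X_0=x.
\end{equation}
With $\tau=\inf\{t:X_t\le0\}$, we study
\begin{equation}
V(x,T):=\inf_{(C,A)}\PP(\tau\le T).
\end{equation}
When $\mu=0$, all strategies that we construct have $A\equiv0$. Our results for $\mu=0$ therefore also hold in the model without a market.

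Put
\[
q=\frac1{1-\gamma},\qquad \kappa=(\delta\gamma)^q\Big(\frac1\gamma-1\Big),\qquad m=\frac{\mu^2}{2\sigma^2},\qquad
g(\theta)=\frac{1-\E e^{-\theta Y}}{\theta}.
\]
Under a constant strategy $u=(c,a)$ we have $\E e^{-\theta(X_t-x)}=e^{t\psi_u(\theta)}$ for $\theta>0$, where
\[
\psi_u(\theta)=(\rho+c-a\mu)\theta+\tfrac12a^2\sigma^2\theta^2-F(c)\theta g(\theta).
\]
This is strictly convex in $u$. Its minimizer and its minimum are
\begin{equation}\label{eq:psi}
u(\theta)=(c(\theta),a(\theta))=\Big((\delta\gamma g(\theta))^q,\frac{\mu}{\sigma^2\theta}\Big),\qquad
\psi(\theta)=\theta\big[\rho-\lambda g(\theta)-\kappa g(\theta)^q\big]-m.
\end{equation}
Since $g(\theta)=\int_0^\infty e^{-\theta y}\PP(Y>y)dy$, the function $\psi$ is real analytic and $c(\theta)$ is strictly decreasing. Moreover $\psi(\theta)/\theta$ has a positive derivative and tends to $\rho$ as $\theta\to\infty$. As in \cite{FZ}, we assume that
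\begin{equation}\label{eq:standing}
\mu>0\qquad\text{or}\qquad\rho<\lambda\E Y+\kappa(\E Y)^q.
\end{equation}
Then $\psi$ has a unique positive zero $\beta$, which is the exponent of \cite{FZ}, and $u(\beta)$ is the optimal strategy found there. For $v<\rho$ define
\begin{equation}
I(v)=\max_{\theta\ge\beta}\{\theta v-\psi(\theta)\},\qquad
v_*=\inf_{\theta>\beta}\frac{\psi(\theta)}{\theta-\beta}\in(0,\rho],
\end{equation}
and let $\Theta(v)$ be the set of maximizers. The function $I$ is convex and continuous. The sets $\Theta(v)$ are finite and locally bounded, and they are nondecreasing and upper semicontinuous in $v$. For $v<v_*$ we have $\Theta(v)=\{\beta\}$. For $v>v_*$ every $\theta\in\Theta(v)$ satisfies $\theta>\beta$ and $\psi'(\theta)=v$.

We call $v_0\in(v_*,\rho)$
\begin{itemize}
\item \emph{regular} if $\Theta(v_0)=\{\theta_0\}$ and $\psi''(\theta_0)>0$;
\item a \emph{jump point} if $\Theta(v_0)=\{\theta_-,\theta_+\}$ with $\theta_-<\theta_+$ and $\psi''(\theta_\pm)>0$;
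\item \emph{critical of order $k\ge2$} if $\Theta(v_0)=\{\theta_0\}$ and $\theta_0$ is a zero of order $2k$ of
\begin{equation}
\omega(\theta):=I(v_0)-v_0\theta+\psi(\theta).
\end{equation}
\end{itemize}
Finally, put
\begin{equation}\label{eq:alpha}
D(\theta)=\psi_u''(\theta)\big|_{u=u(\theta)}=F(c(\theta))\,\E[Y^2e^{-\theta Y}]+\frac{2m}{\theta^2},\qquad
\alpha(\theta)=\frac{D(\theta)}{2\psi''(\theta)}.
\end{equation}

\begin{lemma}\label{lem:basic}
We have $\psi'(\theta)=\psi_u'(\theta)|_{u=u(\theta)}$ and
\begin{equation}\label{eq:gap}
D(\theta)-\psi''(\theta)=q\theta c(\theta)\Big(\frac{g'(\theta)}{g(\theta)}\Big)^2+\frac{2m}{\theta^2}>0.
\end{equation}
Hence $\alpha>1/2$ wherever $\psi''>0$. Each compact subinterval of $(v_*,\rho)$ contains only finitely many points that are not regular.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The gradient of $\psi_u(\theta)$ in $u$ vanishes at $u(\theta)$, which gives the formula for $\psi'$. Differentiating once more gives $\psi''=D-u'(\theta)^\top Hu'(\theta)$, where $H=\mathrm{diag}(\theta/(qc(\theta)),\sigma^2\theta^2)$ is the Hessian in $u$. This is \eqref{eq:gap}.

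If $v$ is not regular, then $\psi''$ vanishes somewhere in $[\min\Theta(v),\max\Theta(v)]$. These intervals are disjoint for distinct $v$. The analytic function $\psi''$ is not identically zero when $v_*<\rho$, so it has finitely many zeros in each compact subset of $[\beta,\infty)$.
\end{proof}

\section{Minimizing the Ruin Probability}\label{sec:min}

We write $s$ for the time to go. Let $w(x,s)\ge0$ be bounded and nonincreasing in $x$, and suppose that $w=e^{-U}$ with $U$ of class $C^2$ in some region. By It\^o's formula, in that region the process $w(X_t,T-t)$ has drift $w\,\cH_{(C_t,A_t)}U$, where
\begin{equation}\label{eq:H}
\cH_uU=U_s+(\rho+c-a\mu)U_x+\tfrac12a^2\sigma^2(U_x^2-U_{xx})-F(c)\Gamma,\qquad
\Gamma=1-\frac{\E\,w(x+Y,s)}{w(x,s)}.
\end{equation}
Note that $0\le\Gamma\le1$. If $\theta:=U_x>0$ and $U_{xx}<\theta^2$, then $\cH_uU$ is convex in $u$, with minimizer
\begin{equation}\label{eq:minimizer}
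\Big((\delta\gamma\Gamma/\theta)^q,\ \frac{\mu\theta}{\sigma^2(\theta^2-U_{xx})}\Big)
\end{equation}
and minimum
\begin{equation}\label{eq:minH}
\inf_u\cH_uU=U_s+\rho\theta-\lambda\Gamma-\kappa\theta^{1-q}\Gamma^q-\frac{m\theta^2}{\theta^2-U_{xx}}.
\end{equation}

We begin with a lower bound that does not need $\psi$ to be convex.

\begin{lemma}\label{lem:wall}
There is a constant $K_0$, depending only on the model, with the following property. Let $0<v_1<v_2<\rho$, let $N\ge K_0(1+(v_2-v_1)^{-1})$ be an integer, and put
\[
\eta=I(v_2)-\beta v_2\ge0,\qquad w(x,s)=e^{-\beta x-\eta s}\big(1-e^{(x-v_1s)/N}\big)_+^N.
\]
Then for every admissible strategy and every stopping time $\tau'\le\tau\wedge T$,
\[
\PP(\tau\le T\mid\mathcal F_{\tau'})\ge w(X_{\tau'},T-\tau').
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Take $K_0\ge\max(3,2/\beta)$, so that $w$ is $C^2$. Its drift vanishes where $x\ge v_1s$. For $x<v_1s$ put $z=(e^{(v_1s-x)/N}-1)^{-1}$. Then $U=-\log w$ satisfies
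\[
\theta=U_x=\beta+z,\qquad U_s=\eta-v_1z,\qquad U_{xx}=z(1+z)/N.
\]
Also $w(x+y,s)/w(x,s)=e^{-\beta y}(1-b/N)_+^N$, where $b=Nz(e^{y/N}-1)\ge zy$. The elementary bound $0\le e^{-b}-(1-b/N)^N_+\le b/N$ gives
\[
0\le e^{-zy}-(1-b/N)_+^N\le(b-zy)+\frac bN\le\frac zN(y^2+y)e^{y/N}.
\]
Hence, with constants that depend only on the model,
\begin{equation}\label{eq:wallerr}
\Gamma=\theta g(\theta)+O(z/N),\qquad U_{xx}/\theta^2=O(\min(z,1)/N).
\end{equation}
The right side of \eqref{eq:minH} is Lipschitz in $\Gamma\in[0,1]$, uniformly in $\theta\ge\beta$. So for $K_0$ large,
\begin{equation}\label{eq:wall}
\begin{split}
\inf_u\cH_uU&=\big[I(v_2)-v_2\theta+\psi(\theta)\big]+(v_2-v_1)z+O(z/N)\\
&\ge I(v_2)-v_2\theta+\psi(\theta)\ge0.
\end{split}
\end{equation}
Thus $w(X_t,T-t)$, stopped at $\tau\wedge T$, is a bounded submartingale. Its final value is at most $1_{\{\tau\le T\}}$, because $X_\tau=0$, $w(0,s)\le1$, and $w(x,0)=0$ for $x>0$.
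\end{proof}

\begin{theorem}\label{thm:rate}
For $0<v<\rho$ we have $V(vT,T)\le e^{-TI(v)}$ and $T^{-1}\log V(vT,T)\to-I(v)$. If $0<v<v_*$, then $V(vT,T)=e^{-\beta vT}(1-O(e^{-\epsilon T}))$ for some $\epsilon>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We prove both bounds in a conditional form that is needed later. Let $\tau'\le\tau\wedge T$ be a stopping time and $s=T-\tau'$.

Suppose that the company uses $u(\theta)$ after $\tau'$, where $\theta\ge\beta$ is $\mathcal F_{\tau'}$-measurable. Then $e^{-\theta X_t+(T-t)\psi(\theta)}$ is a positive local martingale on $[\tau',T]$, and it is at least $1$ at ruin. This gives the usual time-dependent Lundberg inequality (cf.\ \cite{AA}):
\begin{equation}\label{eq:up}
\PP(\tau\le T\mid\mathcal F_{\tau'})\le e^{-\theta X_{\tau'}+s\psi(\theta)}.
\end{equation}

Next, let $\mathcal J\subset(0,\rho)$ be compact and $\epsilon>0$. Cover $\mathcal J$ by finitely many short closed intervals. For each, choose $v_1<v_2$ strictly to its right, with $I(v_2)\le I+\epsilon/2$ on the interval. If $x/s$ lies in the interval and $s$ is large, then $w\ge\frac12e^{-sI(v_2)}$ in Lemma~\ref{lem:wall}. So there is $s_1=s_1(\mathcal J,\epsilon)$ such that, for every strategy,
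\begin{equation}\label{eq:low}
\PP(\tau\le T\mid\mathcal F_{\tau'})\ge e^{-s(I(X_{\tau'}/s)+\epsilon)}\qquad\text{on }\{s\ge s_1,\ X_{\tau'}/s\in\mathcal J\}.
\end{equation}
Taking $\tau'=0$ proves the first two claims. For the last one, use Lemma~\ref{lem:wall} with $v<v_1<v_2<v_*$, so that $\eta=0$.
\end{proof}

The constant strategies $u(\theta)$, $\theta\in\Theta(v)$, attain the rate $I(v)$. The next result shows that these values cannot be avoided. In this sense $c(\theta)$ is the right R\&D rate at the ratio $v$. It is smaller than $c(\beta)$ when $v>v_*$, it decreases in $v$, and it drops from $c(\theta_-)$ to $c(\theta_+)$ at a jump point.

\begin{proposition}\label{prop:const}
Let $v_0\in(v_*,\rho)$ and $x=v_0T$.

(i) Let $\mathcal O$ be an open set containing $u(\Theta(v_0))$, and let $0<b\le1$. There is $\epsilon>0$ such that, for large $T$, every strategy that almost surely spends at least a time $bT$ of $[0,T]$ outside $\mathcal O$ has $\PP(\tau\le T)\ge e^{-T(I(v_0)-\epsilon)}$.

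(ii) The infimum of $\PP(\tau\le T)$ over constant strategies is $\asymp T^{-1/2}e^{-TI(v_0)}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
(i) Use Lemma~\ref{lem:wall} with $v_1=v_0+1/n$, $v_2=v_0+2/n$ and $N=n^2$. We claim that there is $\epsilon_1>0$ such that, for all large $n$, $\cH_uU\ge\epsilon_1$ whenever $u\notin\mathcal O$ and $w>0$.

Otherwise $\cH_{u_n}U\to0$ along some sequence of $n$, of points, and of controls $u_n\notin\mathcal O$. By \eqref{eq:wall}, along a subsequence $U_x$ converges to some $\theta\in\Theta(v_0)$. By \eqref{eq:wallerr}, the convex functions $u\mapsto\cH_uU$ then converge locally uniformly to $\psi_u(\theta)-\psi(\theta)$. This limit is zero at $u(\theta)$ and positive on the boundary of a small disc in $\mathcal O$ around $u(\theta)$. By convexity, $\cH_uU$ is eventually bounded away from zero outside the disc, which is a contradiction.

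We may assume $\epsilon_1\le I(v_0)-\beta v_0$, so that $\epsilon_1\le\eta$. Let $\Lambda_t$ be the time spent outside $\mathcal O$ up to $t$. Then $e^{-\epsilon_1\Lambda_t}w(X_t,T-t)$ is a submartingale up to $\tau\wedge T$. For large $T$ we get
\[
\tfrac12e^{-TI(v_2)}\le w(v_0T,T)\le\E\big[e^{-\epsilon_1(\Lambda_\tau+T-\tau)};\tau\le T\big]\le e^{-\epsilon_1bT}\PP(\tau\le T).
\]
It remains to fix $n$ so large that $I(v_2)<I(v_0)+\epsilon_1b/2$.

(ii) For the lower bound, by (i) we may assume that $u$ lies in a small neighbourhood of $u(\theta)$ for some $\theta\in\Theta(v_0)$. By Lemma~\ref{lem:basic} there is $\theta_u>\beta$ close to $\theta$ with $\psi_u'(\theta_u)=v_0$. Also $\theta_uv_0-\psi_u(\theta_u)\le I(v_0)$. Let $\widetilde\PP$ be the law of $X$ tilted by $e^{-\theta_u(X_t-x)-t\psi_u(\theta_u)}$. Under $\widetilde\PP$, $X$ is a L\'evy process with $\widetilde\E X_T=0$, and
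\[
\PP(\tau\le T)\ge\PP(X_T\le0)\ge e^{-TI(v_0)-\theta_uL}\,\widetilde\PP(-L\le X_T\le0).
\]
The tilted increments have variance bounded below and third moments bounded above, uniformly in $u$. For a large fixed $L$, the Berry--Esseen theorem bounds the last probability below by a positive multiple of $T^{-1/2}$.

For the upper bound take $u=u(\theta)$. Then
\[
\PP(\tau\le T)=e^{-TI(v_0)}\,\widetilde\E\big[e^{-\psi(\theta)(T-\tau)};\tau\le T\big],\qquad\psi(\theta)>0.
\]
Under $\widetilde\PP$, $X$ drifts to $-\infty$ and has no downward jumps. So $\tau$ is a sum of $\lfloor x\rfloor$ i.i.d.\ nondegenerate passage times and an independent remainder. By the Kolmogorov--Rogozin inequality \cite{Petrov}, such a sum gives mass $O(x^{-1/2})$ to every unit interval. Summing over the intervals $(T-i-1,T-i]$ completes the proof.
\end{proof}

\section{The Gain from Feedback}\label{sec:feedback}

Fix $v_0\in(v_*,\rho)$ and let $\bar\theta=1+\max\Theta(v_0)$. To a point $(x,s)$ we attach the coordinates
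\[
v=x/s,\qquad h=v-v_0,\qquad\xi=x-v_0s=sh.
\]

\subsection{A Verification Theorem}

A \emph{barrier} is a $C^3$ function $U$ with $\beta\le U_x\le\bar\theta$ on a set $\{s\ge s_0,\ |h|\le2r\}$, where $s_0,r>0$ and $[v_0-2r,v_0+2r]\subset(0,\rho)$. For $|h|\le r$ define
\begin{align}
\cP U&=U_s+\psi(U_x)-\tfrac12D(U_x)U_{xx},\\
R&=s^{-2}+\sup_{0\le y\le rs}e^{-\beta y/2}\big(U_{xx}^2+|U_{xxx}|\big)(x+y,s).
\end{align}
The next theorem reduces the control problem to inequalities for the local operator $\cP$.

\begin{theorem}[Verification]\label{thm:ver}
There is $K\ge1$, depending only on the model and on $v_0$, such that the following holds for every barrier $U$.

(a) Suppose that $KR\le1$ and $\cP U\ge KR$ for $|h|\le r$. Suppose also that, for some $\epsilon>0$, $U\ge s(I(v)+\epsilon)$ for $r\le|h|\le2r$. Then $-\log V(v_0T,T)\le U(v_0T,T)+O(1)$.

(b) Suppose that $U\le sI(v)$ for $r\le|h|\le2r$. Let $\vartheta(x,s)\in[\beta,\bar\theta]$ be $C^1$, and suppose that
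\[
KR\le1\quad\text{and}\quad\cP U\le-K\big(R+|\vartheta-U_x|^2\big)\qquad\text{wherever }U>sI(v).
\]
Then $-\log V(v_0T,T)\ge U(v_0T,T)-O(1)$. This bound is attained by using $u(\vartheta(X_{t-},T-t))$ up to a stopping time and a constant control afterwards.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ver}]
We are free to increase $s_0$. Put $w=e^{-U}$ for $|h|\le2r$. For $h>2r$, put $w=0$ in case (a) and $w(x,s)=w((v_0+2r)s,s)$ in case (b).

\emph{The generator.} Fix a point with $|h|\le r$ and $R\le1$. Let $\theta=U_x$ and $\Delta=U(x+y,s)-U(x,s)-\theta y$. For $0\le y\le rs$, Taylor's formula gives
\[
\Delta^2\le Ry^4e^{\beta y/2},\qquad|\Delta-\tfrac12U_{xx}y^2|\le Ry^3e^{\beta y/2}.
\]
Both $\theta y$ and $\theta y+\Delta$ are at least $\beta y$, so $|e^{-\theta y-\Delta}-e^{-\theta y}(1-\Delta)|\le\Delta^2e^{-\beta y}$. Therefore
\[
\Big|\frac{w(x+y,s)}{w(x,s)}-e^{-\theta y}\big(1-\tfrac12U_{xx}y^2\big)\Big|\le R(y^3+y^4)e^{-\beta y/2}.
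\]
For $y>rs$ the left side is at most $e^{-\beta rs}+(1+y^2)e^{-\beta y}$, which is at most $s^{-2}\le R$ if $s_0$ is large. Thus
\[
\Gamma=\theta g(\theta)+\tfrac12U_{xx}\E[Y^2e^{-\theta Y}]+O(R),
\]
and \eqref{eq:H} becomes $\cH_uU=U_s+\psi_u(\theta)-\frac12\psi_u''(\theta)U_{xx}+O(F(c)R)$.

Fix a compact rectangle in $(0,\infty)\times\mathbb R$ whose interior contains $u([\beta,\bar\theta])$. For $u$ in it, $\psi_u(\theta)=\psi(\theta)+O(|u-u(\theta)|^2)$ and $\psi''_u(\theta)=D(\theta)+O(|u-u(\theta)|)$. Since $U_{xx}^2\le R$,
\[
\cH_uU=\cP U+O\big(R+|u-u(\theta)|^2\big).
\]
For small $R$ the minimizer \eqref{eq:minimizer} is $u(\theta)+O(\sqrt R)$. All these constants depend only on the model and on $\bar\theta$. So there is $K$ such that $KR\le1$ implies
\begin{equation}\label{eq:expansion}
\inf_u\cH_uU\ge\cP U-KR,\qquad\cH_{u(\vartheta)}U\le\cP U+K\big(R+|\vartheta-U_x|^2\big).
\end{equation}

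\emph{Part (a).} Choose $s_0$ so that \eqref{eq:low} holds for $\mathcal J=[v_0-2r,v_0+2r]$ and $s\ge s_0$. Take any strategy. Let $\tau'$ be the first time at which $(X_t,T-t)$ satisfies $|h|\ge r$ or $s=s_0$. There are no downward jumps, so $h\ge-r$ at $\tau'$ and $\tau'<\tau$. By \eqref{eq:expansion}, $w(X_t,T-t)$ is a bounded submartingale up to $\tau'$.

If $|h|\ge r$ at $\tau'$, then $w\le\PP(\tau\le T\mid\mathcal F_{\tau'})$, either by \eqref{eq:low} or because $w=0$. Otherwise $s=s_0$, and \eqref{eq:low} gives the same inequality up to a factor independent of $T$ and of the strategy. Taking expectations proves (a).

\emph{Part (b).} Use the feedback $u(\vartheta)$ until the first time $\tau'$ at which $U\le sI(v)$, or $|h|\ge r$, or $s=s_0$. The feedback is bounded and Lipschitz on the compact set $\{|h|\le r,\ s_0\le s\le T\}$. The controlled process is therefore obtained by solving a Lipschitz equation between finitely many atoms of $\mathcal N$. After $\tau'$ use $u(\theta)$, where $\theta=\min\Theta(v\wedge(v_0+2r))$ is evaluated at $\tau'$. This strategy is admissible.

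By \eqref{eq:expansion}, $w(X_t,T-t)$ is a supermartingale up to $\tau'$. In the first two cases of stopping, \eqref{eq:up} gives
\[
\PP(\tau\le T\mid\mathcal F_{\tau'})\le e^{-sI(v\wedge(v_0+2r))}\le w.
\]
In the third case $w$ is bounded below by a positive constant. Taking expectations proves (b).
\end{proof}

Unless stated otherwise, we apply (b) with $\vartheta=U_x$.

We also need one identity. Let $\theta_j\in\Theta(v_0)$ with $\psi''(\theta_j)>0$. For $v$ near $v_0$, the equation $\psi'(\theta)=v$ has an analytic solution $\theta_j(v)$ near $\theta_j$. The branch $I_j(v)=v\theta_j(v)-\psi(\theta_j(v))$ satisfies $I_j'=\theta_j(v)$ and $I_j''=1/\psi''(\theta_j(v))$. Let $U=sI_j(v)+Z$, and let $\dot Z=Z_s+vZ_x$ be the derivative of $Z$ in $s$ at fixed $v$. Then $U_s+vU_x=I_j+\dot Z$. Expanding $\psi(\theta)-v\theta$ at its critical point $I_j'$ gives
\begin{equation}\label{eq:identity}
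\cP U=\dot Z+\tfrac12\psi''(\tilde\theta)Z_x^2-\tfrac12D(I_j'+Z_x)\Big(\frac{I_j''}s+Z_{xx}\Big)
\end{equation}
for some $\tilde\theta$ between $I_j'$ and $U_x$.

\subsection{The Regular Case}

\begin{theorem}\label{thm:regular}
If $v_0$ is regular, then
\[
V(v_0T,T)\asymp T^{-\alpha(\theta_0)}e^{-TI(v_0)}.
\]
This order is attained by using $(C_t,A_t)=u\big(I'(X_{t-}/(T-t))\big)$ up to a stopping time and a constant control afterwards.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
By upper semicontinuity of $\Theta$, $I$ coincides near $v_0$ with the analytic branch through $\theta_0$. Put $\bar\alpha(v)=\alpha(I'(v))=\frac12D(I'(v))I''(v)$ and
\[
U^\pm=sI(v)+Z,\qquad Z=\pm sh^4+\bar\alpha(v)\log s\mp s^{-1/2}.
\]
Then
\[
\dot Z=\frac{\bar\alpha(v)}s\pm\Big(h^4+\frac1{2s^{3/2}}\Big),\qquad
Z_x=O\Big(|h|^3+\frac{\log s}s\Big),\qquad
Z_{xx}=O\Big(\frac{h^2}s+\frac{\log s}{s^2}\Big).
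\]
The terms $\bar\alpha(v)/s$ cancel in \eqref{eq:identity}, and we obtain
\[
\cP U^\pm=\pm\Big(h^4+\frac1{2s^{3/2}}\Big)+O\Big(h^6+\frac{h^2}s+\frac{\log^2s}{s^2}\Big).
\]
Since $h^2/s\le s^{-1/4}(h^4+s^{-3/2})$, the error is $o(h^4+s^{-3/2})$ as $h\to0$ and $s\to\infty$. The same is true of $Z_x^2$ and of $R=O(s^{-2})$.

Hence for small $r$ and large $s_0$, both $U^\pm$ are barriers with $KR\le1$ and $\pm\cP U^\pm\ge K(R+Z_x^2)$. After increasing $s_0$, we also have $\pm(U^\pm-sI(v))\ge sr^4/2$ for $r\le|h|\le2r$. Apply Theorem~\ref{thm:ver}(a) to $U^+$, and Theorem~\ref{thm:ver}(b) to $U^-$ with $\vartheta=I'(v)$.
\end{proof}

By Proposition~\ref{prop:const} and Lemma~\ref{lem:basic}, the best constant strategy loses the unbounded factor $T^{\alpha(\theta_0)-1/2}$ at every regular point. The two terms in \eqref{eq:gap} come from adjusting R\&D and from adjusting the market position.

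\subsection{The Jump Case}

At a jump point put $\alpha_\pm=\alpha(\theta_\pm)$. These are the two one-sided limits of the power in Theorem~\ref{thm:regular}.

\begin{theorem}\label{thm:jump}
If $v_0$ is a jump point, then
\[
V(v_0T,T)=T^{-3\max(\alpha_-,\alpha_+)+o(1)}e^{-TI(v_0)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
We identify $j\in\{-,+\}$ with $\pm1$. Near $v_0$ we have $I=\max(I_-,I_+)$, so that $I=I_j$ where $jh\ge0$.

\emph{Step 1: a computation on one branch.} Let $b>0$ and $\varsigma=\pm1$. Let $\zeta=\xi-\xi_0(s)$, where $|\xi_0|+s|\xi_0'|=o(\sqrt s)$. Consider
\begin{equation}\label{eq:branch}
U=sI_j(v)+Z,\qquad Z=\varsigma sh^4+3b\log s-2b\log|\zeta|+\text{const}.
\end{equation}
Then
\[
\dot Z=\varsigma h^4+\frac bs-\frac{2b(\xi_0-s\xi_0')}{s\zeta},\qquad
Z_x=4\varsigma h^3-\frac{2b}\zeta,\qquad
Z_{xx}=\frac{12\varsigma h^2}s+\frac{2b}{\zeta^2}.
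\]
Put $\mathcal E=h^4+s^{-1}+\zeta^{-2}$. We have $|h^3/\zeta|\le|h|\mathcal E$ and $1/(\sqrt s|\zeta|)\le\mathcal E$. Since $D(\theta_j)=2\alpha_j\psi''(\theta_j)$, the identity \eqref{eq:identity} gives
\begin{equation}\label{eq:three}
\cP U=\varsigma h^4+(b-\alpha_j)\Big(\frac1s+\frac{2b\psi''(\theta_j)}{\zeta^2}\Big)+o(\mathcal E)
\qquad\text{as }h\to0,\ s\to\infty,\ |\zeta|\to\infty.
\end{equation}

\emph{Step 2: the upper bound on $V$.} Fix $j$, $0<b<\alpha_j$ and $0<\epsilon<1/2$. Let $\chi$ be smooth and positive, with $\chi(z)=z$ for $z\ge1$ and $\chi$ constant for $z\le0$. Put
\[
U=sI_j(v)-sh^4+3b\log s-2b\log\big(s^\epsilon\chi(2+j\xi s^{-\epsilon})\big).
\]
For small $r$ and large $s_0$ this is a barrier, and $U\le sI(v)$ for $r\le|h|\le2r$. Where $j\xi\le-s^\epsilon$, we have $s(I-I_j)\ge\frac12(\theta_+-\theta_-)s^\epsilon$, so again $U\le sI(v)$.

At all other points $U$ has the form \eqref{eq:branch}, with $\varsigma=-1$, $\zeta=\xi+2js^\epsilon$ and $|\zeta|\ge s^\epsilon$. Splitting the supremum in $R$ at $y=|\zeta|/2$ shows that $R=O(s^{-2}+|\zeta|^{-3})=o(\mathcal E)$. By \eqref{eq:three}, Theorem~\ref{thm:ver}(b) applies for small $r$ and large $s_0$. It gives
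\[
-\log V(v_0T,T)\ge TI(v_0)+(3-2\epsilon)b\log T-O(1).
\]
Here $j$ is arbitrary, $b$ can be close to $\alpha_j$, and $\epsilon$ can be close to $0$.

\emph{Step 3: a profile joining the two slopes.} Now fix $b>\max(\alpha_-,\alpha_+)$. For $\theta\in[\theta_-,\theta_+]$, let $d(\theta)$ be the distance to $\{\theta_-,\theta_+\}$. Given $\eta>0$, choose a smooth $G$ on this interval, positive in its interior, such that
\[
G\le\frac{d^2}{2b},\qquad G=\frac{d^2}{2b}\ \text{ near }\theta_\pm,\qquad G+|G'|\le\eta.
\]
One can take a function of $d$ that becomes constant at a small value of $d$. Fix $\eta\le\beta/2$ so small that $K\eta^2<1$ and
\begin{equation}\label{eq:profile}
\big(\tfrac12D(\theta)+K\eta\big)G(\theta)<\omega(\theta)\qquad\text{for }\theta_-<\theta<\theta_+.
\end{equation}
To see that this is possible, note that $\omega\sim\frac12\psi''(\theta_j)d^2$ near $\theta_j$ and $D(\theta_j)/(4b)<\frac12\psi''(\theta_j)$. So for small $\eta$, \eqref{eq:profile} holds on neighbourhoods of $\theta_\pm$ that do not depend on $\eta$. Outside them $\omega$ has a positive lower bound and $G\le\eta$.

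Let $\Phi$ solve $\Phi''=G(\Phi')$ on $\mathbb R$, with $\Phi(0)=0$ and $\Phi'(0)=\frac12(\theta_-+\theta_+)$. Then $\Phi'$ increases from $\theta_-$ to $\theta_+$, and there are constants $\xi_\pm$ with
\begin{equation}\label{eq:tails}
\Phi'(\xi)=\theta_j-\frac{2b}{\xi-\xi_j}\qquad\text{for large }j\xi.
\end{equation}
Moreover $(\Phi'')^2+|\Phi'''|\le\eta\Phi''$, and hence $\Phi''(\xi+y)\le e^{\beta y/2}\Phi''(\xi)$ for $y\ge0$.

\emph{Step 4: the lower bound on $V$.} Let $Q_j=sI_j(v)-sI(v_0)-\theta_j\xi$. This is $\xi^2/s$ times an analytic function of $h$. Take a smooth $\chi_1$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and put
\[
U=sI(v_0)+\Phi(\xi)+\chi_1(\xi)Q_++(1-\chi_1(\xi))Q_-+sh^4+3b\log s.
\]
Uniformly for small $|h|$,
\[
U_x=\Phi'+O(|h|),\qquad U_{xx}=\Phi''+O(1/s),\qquad U_{xxx}=\Phi'''+O(1/s),
\]
and $U=s(I(v)+h^4)+O(\log s)$. So for small $r$ and large $s_0$, $U$ is a barrier and satisfies the condition of Theorem~\ref{thm:ver}(a) on $r\le|h|\le2r$.

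By \eqref{eq:tails}, for large $j\xi$ the function $U$ has the form \eqref{eq:branch}, with $\varsigma=1$ and $\zeta=\xi-\xi_j$. Also $U_{xx}^2+|U_{xxx}|=O(s^{-2}+(1+|\xi|)^{-3})$ everywhere, and $R$ obeys the same bound. By \eqref{eq:three} we can fix $r$, $L$ and $s_0$ so that $KR\le1$ and $\cP U\ge KR$ whenever $|h|\le r$ and $|\xi|\ge L$.

For $|\xi|\le L$, Step 3 gives
\[
\cP U=\omega(\Phi')-\tfrac12D(\Phi')G(\Phi')+O(1/s),\qquad R\le\eta G(\Phi')+O(1/s).
\]
By \eqref{eq:profile} and compactness, both inequalities hold here too after increasing $s_0$. Theorem~\ref{thm:ver}(a) now gives $-\log V(v_0T,T)\le TI(v_0)+3b\log T+O(1)$. Since $b$ can be close to $\max(\alpha_-,\alpha_+)$, the proof is complete.
\end{proof}

\subsection{The Critical Case}

As $v$ approaches a critical point, the power in Theorem~\ref{thm:regular} tends to infinity. At the point itself, feedback gains more than any power of $T$.

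\begin{theorem}\label{thm:critical}
If $v_0$ is critical of order $k$, then
\[
-\log V(v_0T,T)-TI(v_0)\asymp T^{(k-1)/(2k-1)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Put $b=k/(2k-1)\in(\frac12,1)$ and $D_0=D(\theta_0)$. There is $\omega_0>0$ such that, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:near}
\tfrac12\omega_0(\theta-\theta_0)^{2k}\le\omega(\theta)\le2\omega_0(\theta-\theta_0)^{2k},\qquad\tfrac12D_0\le D(\theta)\le2D_0.
\end{equation}
The maximizers tend to $\theta_0$ as $h\to0$. Hence there are $M_1,M_2>0$ such that, for small $|h|$,
\begin{equation}\label{eq:cusp}
M_1|h|^{2b}\le I(v)-I(v_0)-\theta_0h=\max_{\theta\ge\beta}\{(\theta-\theta_0)h-\omega(\theta)\}\le M_2|h|^{2b}.
\end{equation}
Let $\eta=(2b-1)D_0/2$ and $f_0(z)=(\eta+z^2)^b$. The derivatives $f_0''$ and $f_0'''$ are bounded, and direct computation gives
\begin{align}
(1-b)f_0-\tfrac12zf_0'&=-(2b-1)f_0+b\eta(\eta+z^2)^{b-1},\label{eq:f1}\\
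\tfrac14D_0f_0''&\ge b\eta(\eta+z^2)^{b-1},\qquad
(f_0')^{2k}=(2b)^{2k}\Big(\frac{z^2}{\eta+z^2}\Big)^kf_0.\label{eq:f2}
\end{align}
For $M>0$ and $B\ge0$ put
\[
U=sI(v_0)+\theta_0\xi+s^{1-b}f(z),\qquad z=\xi/\sqrt s,\qquad f=B+Mf_0.
\]
Then $|U_x-\theta_0|=s^{1/2-b}|f'|\le2M(\eta/s+h^2)^{b-1/2}$. So, given $M$, for small $r$ and large $s_0$ the function $U$ is a barrier and \eqref{eq:near} applies to $\theta=U_x$. We have $R=O(s^{-2b}+s^{-b-1/2})=o(s^{-b})$ and
\[
s^b\,\cP U=(1-b)f-\tfrac12zf'+s^b\omega(U_x)-\tfrac12D(U_x)f'',\qquad s^b(U_x-\theta_0)^{2k}=(f')^{2k}.
\]
Also $U/s\to I(v_0)+\theta_0h+M|h|^{2b}$ as $s\to\infty$, uniformly for $|h|\le 2r$.

First take $B=0$ and $M<M_1$ small. By \eqref{eq:f1} and \eqref{eq:f2},
\[
s^b\,\cP U\le\big[-(2b-1)M+2\omega_0(2bM)^{2k}\big]f_0\le-\tfrac12(2b-1)M\eta^b.
\]
In view of \eqref{eq:cusp}, Theorem~\ref{thm:ver}(b) applies.

Next take $M>M_2$ with $2^{-k-1}\omega_0M^{2k}\ge M$. Then
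\[
s^b\,\cP U\ge(1-b)B+\big[\tfrac12\omega_0M^{2k}(f_0')^{2k}-Mf_0\big]-D_0M\sup f_0''.
\]
By \eqref{eq:f2} the bracket is nonnegative for $z^2\ge\eta$, so it is bounded below. For large $B$ we get $s^b\,\cP U\ge1$, and Theorem~\ref{thm:ver}(a) applies.

In both cases $U(v_0T,T)=TI(v_0)+(B+M\eta^b)T^{1-b}$, and $1-b=(k-1)/(2k-1)$.
\end{proof}

\section{An Exponential Example}\label{sec:example}

Let $p(y)=\nu e^{-\nu y}$. The number $\ell=\lambda\nu^{q-1}/\kappa$ compares the baseline intensity with the productivity of R\&D. When $\gamma>1/2$, that is $q>2$, put
\[
\ell_0=\frac{(q-2)^{q-2}}{(q-1)^{q-1}},\qquad\ell_c=\frac q2\Big(\frac{q-2}{q+1}\Big)^{q-2},\qquad\theta_c=\frac{3\nu}{q-2}.
\]
Any value $\beta>0$ can be obtained by a suitable choice of $\rho$.

\begin{proposition}\label{prop:exp}
(i) If $\gamma>1/2$, then $\ell_0<\ell_c$. For $\ell_0<\ell<\ell_c$ there are $0<\theta_-<\theta_+$, depending only on $\gamma,\ell,\nu$, such that $\psi'(\theta_-)$ is a jump point whenever $\beta<\theta_-$.

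(ii) If $\gamma>1/2$, $\ell=\ell_c$ and $\beta<\theta_c$, then $\psi'(\theta_c)$ is critical of order $2$.

(iii) Apart from these points, every $v\in(v_*,\rho)$ is regular.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
With $t=\nu/(\nu+\theta)$, formula \eqref{eq:psi} gives
\begin{gather*}
\varphi(\theta):=\psi(\theta)-\rho\theta+m+\lambda=\kappa\nu^{1-q}\,t\,\big[\ell-(1-t)t^{q-2}\big],\\
\psi''(\theta)=\kappa\nu^{-1-q}\,t^3\,[2\ell-S(t)],\qquad S(t)=qt^{q-2}\big(q-1-(q+1)t\big).
\end{gather*}
Here $S(1)<0$, and $S'(t)$ has the sign of $q-2-(q+1)t$. A maximizer in $(\beta,\infty)$ cannot be a point where $\psi''$ is negative or changes sign. An interval of strict convexity contains at most one maximizer.

If $q\le2$, then $S$ is strictly decreasing. So $\psi''$ changes sign at most once and has no other zero, and every $v\in(v_*,\rho)$ is regular.

If $q>2$, then $S$ increases from $0$ to a nondegenerate maximum $2\ell_c$, attained when $\theta=\theta_c$, and then decreases. For $\ell>\ell_c$ we get $\psi''>0$. For $\ell=\ell_c$, $\psi$ is strictly convex and $\psi''$ vanishes only at $\theta_c$, to second order. This settles the case $\ell\ge\ell_c$. In that case $\varphi$ is strictly convex with limit $0$ at infinity, hence positive. Since $\ell_0=\max_t(1-t)t^{q-2}$, it follows that $\ell_0<\ell_c$.

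Now let $\ell<\ell_c$. Then $\psi''$ has signs $+,-,+$ on three intervals $(0,\theta_1)$, $(\theta_1,\theta_2)$, $(\theta_2,\infty)$. A point $v\in(v_*,\rho)$ that is not regular is therefore a jump point, with one maximizer in each outer interval. By convexity on $[0,\theta_1]$, both of them minimize $\varphi(\theta)+z\theta$ over all of $[0,\infty)$, where $z=\rho-v>0$. Minimizers are monotone in $z$, so at most one $z>0$ has such a pair $\theta_\pm$. If the pair exists, it yields a jump point exactly when $\beta<\theta_-$.

It remains to decide when the pair exists. On $[\theta_2,\infty)$ the function $\varphi$ is strictly convex with limit $0$, hence positive. If $\ell\le\ell_0$, then $\varphi\le0$ at some point below $\theta_2$, so no minimizer lies beyond $\theta_2$. If $\ell>\ell_0$, then $\varphi>0$, and the minimizers tend to infinity as $z\downarrow0$. On the other hand, $(\varphi(\theta)-\varphi(0))/\theta=-\lambda g-\kappa g^q$ is strictly increasing. So $0$ is the only minimizer for $z=-\varphi'(0)$, and it is not a minimizer for smaller $z$. By upper semicontinuity, some $z\in(0,-\varphi'(0))$ has a minimizer in each outer interval.
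\end{proof}

\begin{example}
Take $\gamma=2/3$, $\delta=9$, $\lambda=39$, $\rho=33$, $\nu=1$ and $\mu=0$. Then $\kappa=108$ and
\[
\psi(\theta)=\frac{98\theta-100}3+\frac{(\theta-2)^2(\theta-5)^2}{3(1+\theta)^3},\qquad c(\theta)=\Big(\frac6{1+\theta}\Big)^3.
\]
So $\beta=1$, $v_*=\psi'(1)=30$, and $v_0=98/3$ is a jump point with $\theta_-=2$ and $\theta_+=5$. Without a deadline the company spends at rate $27$ on R\&D. As $v$ grows from $30$ to $98/3$, the rate $c(\theta)$, $\theta\in\Theta(v)$, falls continuously from $27$ to $8$, and then it drops to $1$.

We have $D(2)=50/9$, $\psi''(2)=2/9$, $D(5)=4/9$ and $\psi''(5)=1/36$. Hence $\alpha_-=25/2$, $\alpha_+=8$ and
\[
V(98T/3,T)=T^{-75/2+o(1)}e^{-100T/3},
\]
whereas the best constant strategy gives the order $T^{-1/2}e^{-100T/3}$.

If $\lambda$ is raised to $81/2$, then $\ell=\ell_c=3/8$ and the jump closes. The point $v_0=33-27/64$ is then critical, and $-\log V(v_0T,T)-TI(v_0)\asymp T^{1/3}$.
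\end{example}

\end{document}
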